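\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand\Ex{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How much randomization is needed\\
in nonantagonistic noisy duels of discrete type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonzero-sum noisy duel with discrete firing in which the
players remember the moments of past actions, and we ask how many pure
strategies an $\eps$-maxmin strategy has to mix. For a fixed duel whose
effectiveness functions have positive derivatives the answer has order
$\eps^{-D}$, where $D$ is an explicit integer that may equal the number of
the player's actions. For fixed stakes, $\exp(O(1/\eps))$ pure strategies
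suffice in all duels. For equal effectiveness, a positive profit and a fixed
ratio of resources, the logarithm of the number needed in the worst case has
exact order $1/\eps$, $\eps^{-2/3}$ or $\ln^2(1/\eps)$, according as the
ratio is below, at or above a threshold. If the product of the profits is at
least the product of the losses, the same bounds hold for $\eps$-equilibrium
strategies, with the player's profit and loss replaced by the opponent's
loss and profit.
\end{abstract}

\section{Introduction}

In a duel with discrete firing Players I and II have $m$ and $n$ attempts.
A later attempt is more likely to succeed, and the first success decides the
game. The duel is {\it noisy\/} if every attempt is observed at once. The
zero-sum noisy duel was solved by Blackwell and Girshick~\cite{bg} for
equally effective players and by Fox and Kimeldorf~\cite{fk} in general.
Positselskaya~\cite{p02,p07} studied the nonzero-sum game in which the
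$j$-th player gains $A_j$ by his own success and loses $B_j$ by that of his
opponent. For all $m$ and $n$ she constructed $\eps$-equilibrium strategies
and proved that they are $\eps$-maxmin.

These strategies draw every action moment afresh from a continuous
distribution. The only purpose of the lotteries is to keep the opponent from
acting at the very same moment. One may therefore hope to improve the
theorems of~\cite{p07} by using pure strategies, or mixtures of a few of
them. We determine how far such an improvement can go. Throughout, a strategy
may depend on the moments of all earlier actions. For $\eps$-maxmin
strategies of Player~I the results are as follows.
\begin{enumerate}
\item In a fixed duel whose effectiveness functions have positive
derivatives, the least number of pure strategies to be mixed has order
$\eps^{-D}$ for an explicit $D\le m$ (Theorem~\ref{t.fixed}). The value $D=m$
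occurs, so a new lottery for each action is in general unavoidable.
\item $O((A_1+B_1)/\eps)$ tosses of a coin suffice for all resources and all
effectiveness functions (Theorem~\ref{t.all}).
\item Let the players be equally effective, let $A_1>0$, and fix the stakes
and the ratio $m:n$. The number of tosses needed for the least favourable
resources has exact order
$$
\frac1\eps\ \text{ if }A_1n>B_1m,\qquad
\frac1{\eps^{2/3}}\ \text{ if }A_1n=B_1m,\qquad
\ln^2\frac1\eps\ \text{ if }A_1n<B_1m
$$
(Theorem~\ref{t.three}). The best pure strategies fall short of the maxmin
value by an amount of order $\ln(m+n)/(m+n)$ in the first case and $1/(m+n)$
in the other two, as $m+n\to\infty$ (Theorem~\ref{t.trade}).
\end{enumerate}
When $A_1A_2\ge B_1B_2$, which is the condition for Pareto-optimality
in~\cite{p07}, the same orders hold for $\eps$-equilibrium strategies with
$(A_1,B_1)$ replaced by $(B_2,A_2)$ (Theorem~\ref{t.red}). As a consequence,
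the equilibrium and maxmin properties, which the strategies of~\cite{p07}
possess together, can require very different amounts of randomness
(Corollary~\ref{c.sep}).

The question whether a player may fix the moment of his next action goes back
to~\cite{fk}. We know of no earlier quantitative bounds of the above kind,
even for the classical zero-sum duel. In finite zero-sum games
Alth\"ofer~\cite{al} and Lipton and Young~\cite{ly} bound the size of an
$\eps$-optimal mixture in terms of the number of the opponent's pure
strategies, which is infinite here. Limited randomness in repeated games was
studied by Neyman and Okada~\cite{no}, Budinich and Fortnow~\cite{bf}, and
Hub\'a\v cek, Naor and Ullman~\cite{hnu}. From~\cite{bf} we borrow the idea
of weighing the payoff against the logarithm of the number of pure strategies
consistent with the past. In a duel there is an additional difficulty: a
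player can defend himself without any randomness by shifting his action
moments. We describe the required shifts by means of sampling without
replacement. The three orders then correspond to typical values, normal
fluctuations and large deviations of a sample mean.

\section{Preliminaries from Game Theory and Probability}

Let $K_1$, $K_2$ be the expected payoffs in a game of two players. A pair
$(x,y)$ of mixed strategies is an {\it $\eps$-equilibrium situation\/} if
neither player can gain more than $\eps$ by deviating alone. A strategy $x$
is {\it $\eps$-maxmin\/} if
$$\inf_yK_1(x,y)>\sup_{x'}\inf_yK_1(x',y)-\eps.$$
If $x$ is concentrated on finitely or countably many pure strategies, those
of positive probability form its {\it spectrum}. We write $|x|$ for their
number, and put $|x|=\infty$ for all other $x$. A strategy determined by $h$
tosses of a fair coin has $|x|\le2^h$. Our lower bounds concern $|x|$ and so
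allow arbitrary probabilities. Our upper bounds use fair coins only.

Let $Z_j$ be the mean of $j$ items drawn without replacement from $N$ zeros
and ones, of which $aN$ are ones. Then $\Ex Z_j=a$ and
\begin{equation}
\operatorname{Var}Z_j=\frac{a(1-a)(N-j)}{j(N-1)};\qquad
\Pr(|Z_j-a|\ge s)\le2\exp(-2js^2).
\label{hoef}
\end{equation}
The last inequality is due to Hoeffding~\cite{ho}.

\section{Posing the problem}

The effectiveness functions $P_1,P_2$ are continuous and strictly increasing
on $[0,1]$, with $P_j(0)=0$ and $P_j(1)=1$. A {\it state\/} $(\mu,\nu)$ is a
pair of current resources. The game starts at the moment $0$ in the state
$(m,n)$ and consists of rounds. In a round each player privately names a
moment not earlier than the current one. The player who named the earlier
moment $t$ acts; if the moments coincide, both act. An action of the $j$-th
player uses one unit and succeeds with probability $P_j(t)$, independently of
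everything else. A success ends the game. Otherwise both players learn $t$
and who acted, and the next round starts at $t$. States with $\mu\nu=0$ are
{\it terminal}: a player who still has a unit succeeds at the moment $1$.
Simultaneous success and the state $(0,0)$ are {\it draws}. A pure strategy
is a Borel rule assigning the moment to be named to each history.

If the $j$-th player alone succeeds, he receives $A_j\ge0$. If his opponent
alone succeeds, he pays $B_j\ge0$. A draw pays nothing. We assume
$\sigma_j=A_j+B_j>0$. Let $Q_1$ be the probability that Player I alone
succeeds, let $Q_0$ be the probability of a draw, and put $U_d=Q_1+dQ_0$ for
$d\in[0,1]$. Then
\begin{equation}
K_1=\sigma_1U_{d_1}-B_1,\quad K_2=A_2-\sigma_2U_{d_2},\quad
\text{where }d_1=\frac{B_1}{\sigma_1},\ d_2=\frac{A_2}{\sigma_2}.
\label{KU}
\end{equation}

\begin{lemma}[Fox, Kimeldorf~\cite{fk}]
There are numbers $t_{\mu\nu}$, $\mu,\nu\ge1$, such that
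$0<t_{\mu\nu}<\min(t_{\mu-1,\nu},t_{\mu,\nu-1})$, where
$t_{\mu0}=t_{0\nu}=1$, and
$$\prod_{j=1}^\nu(1-P_2(t_{\mu j}))=1-\prod_{i=1}^\mu(1-P_1(t_{i\nu})).$$
\end{lemma}

Denote this common value by $V_{\mu\nu}$, and put $V_{\mu0}=1$, $V_{0\nu}=0$,
$V_{00}=d$. In a given state we write $p=P_1(t_{\mu\nu})$ and
$q=P_2(t_{\mu\nu})$, so that
\begin{equation}
V_{\mu\nu}=p+(1-p)V_{\mu-1,\nu}=(1-q)V_{\mu,\nu-1}.
\label{rec}
\end{equation}
Let $x$ be a strategy of Player I in the game starting from $(\mu,\nu)$ at
some moment $s$. Its {\it deficit\/} is
$$\ell_d(x)=V_{\mu\nu}-\inf_yU_d(x,y).$$
In terminal states the deficit is zero. We usually omit the subscript $d$.
Our problem is to estimate
$$k_{mn}(\eps)=\min\{|x|:\ \ell_d(x)\le\eps\},$$
where $x$ starts from $(m,n)$ at the moment $0$.

Suppose that a round ends at $t$ and that the continuation of $x$, that is,
$x$ conditioned on the outcome of the round, has deficit $w$. According as
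Player~I, Player~II or both have acted, the resulting deficit is
\begin{align*}
L(t,w)&=V_{\mu\nu}-P_1(t)-(1-P_1(t))(V_{\mu-1,\nu}-w),\\
F(t,w)&=V_{\mu\nu}-(1-P_2(t))(V_{\mu,\nu-1}-w),\\
S(t,w)&=V_{\mu\nu}-P_1(t)(1-P_2(t))-dP_1(t)P_2(t)\\
&\qquad-(1-P_1(t))(1-P_2(t))(V_{\mu-1,\nu-1}-w).
\end{align*}
These functions are nondecreasing in $w$. If $w$ is zero or the deficit of a
strategy, the factors $V-w$ lie in $[0,1]$. In that case $L$ is nonincreasing
and $F$ is nondecreasing in $t$. By~\eqref{rec}, at $t=t_{\mu\nu}$ we have
\begin{equation}
L=(1-p)w,\qquad F=(1-q)w,\qquad S=g_{\mu\nu}+(1-p)(1-q)w,
\label{at}
\end{equation}
where $g_{\mu\nu}=S(t_{\mu\nu},0)$. We call a state {\it vulnerable\/} if
$g_{\mu\nu}>0$.

Let $x$ have an at most countable spectrum, and let its first moment $\tau$
take the values $\tau_i$ with probabilities $\pi_i>0$. Player II can reply
separately to each outcome of the round, so
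\begin{equation}
\ell(x)=\sup_{s\le t\le1}\Bigl\{\sum_{\tau_i<t}\pi_iL(\tau_i,w_i)
+\Pr(\tau>t)F(t,w'_t)+\Pr(\tau=t)S(t,w''_t)\Bigr\},
\label{main}
\end{equation}
where $w_i$, $w'_t$, $w''_t$ are the deficits of the respective
continuations. The spectrum of a continuation has at most $|x|$ elements.
Moreover, the continuations $x_i$ that follow an action of Player I alone at
$\tau_i$ come from disjoint parts of the spectrum, so
\begin{equation}
\sum_i|x_i|\le|x|.
\label{split}
\end{equation}

\begin{lemma}\label{l.basic}
In every nonterminal state the following assertions hold.

{\rm(1)} $g_{\mu\nu}\le(1-d)pq$.

{\rm(2)} If $|x|<\infty$ and $x$ starts before $t_{\mu\nu}$, then
$\ell(x)\ge0$.

{\rm(3)} If $\tau\in[u,u+\xi]$ and the deficits $w_i$, $w'_t$, $w''_t$
in~\eqref{main} are at most $w$, $w'$, $w''$ respectively, then, as
$\xi\to0$,
$$\ell(x)\le\sup_t\{\Pr(\tau<t)L(u,w)+\Pr(\tau>t)F(u,w')
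+\Pr(\tau=t)S(u,w'')\}+o(1).$$
\end{lemma}

\begin{proof}
(1) We have $V_{\mu-1,\nu}\le(1-q)V_{\mu-1,\nu-1}$. This is trivial for
$\mu=1$, and otherwise follows from~\eqref{rec} and
$t_{\mu-1,\nu}>t_{\mu\nu}$. Hence
$V_{\mu\nu}\le p+(1-p)(1-q)V_{\mu-1,\nu-1}$, which is the assertion.

(2) Use induction on $\mu+\nu$. If $t$ slightly exceeds $t_{\mu\nu}$, it is
not a value of $\tau$, and all continuation deficits in~\eqref{main} are
nonnegative. So $\ell(x)\ge\min\{L(t,0),F(t,0)\}$. Let
$t\downarrow t_{\mu\nu}$.

(3) For $t<u$ we have $F(t,w'_t)\le F(u,w'_t)$. All other terms
of~\eqref{main} with positive weight refer to moments in $[u,u+\xi]$, where
we use the continuity of $P_1$ and $P_2$.
\end{proof}

In each construction below Player I names moments from intervals
$[u_{\mu\nu},u_{\mu\nu}+\xi]$, where $u_{\mu\nu}$ strictly increases as
resources are spent. The number $\xi>0$ is chosen last, so small that the
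next interval always lies in the future and the finitely many terms $o(1)$
are negligible. Only countably many moments are used, and they can be placed
outside any prescribed countable set.

\section{Situations of $\eps$-equilibrium and $\eps$-maxmin strategies}

\begin{theorem}\label{t.red}
{\rm(1)} A strategy $x$ is $\eps$-maxmin if and only if
$\ell_{d_1}(x)<\eps/\sigma_1$.

{\rm(2)} If $A_1A_2\ge B_1B_2$ and $(x,y)$ is an $\eps$-equilibrium
situation, then $\ell_{d_2}(x)\le\eps/\sigma_1+\eps/\sigma_2$.

{\rm(3)} Let $\ell_{d_2}(x)\le e$, and let $y$ have deficit at most $e$ when
the players are interchanged and $d=1-d_1$. If $x$ and $y$ use disjoint sets
of moments, then $(x,y)$ is an $\eps$-equilibrium situation with
$\eps=2e\max(\sigma_1,\sigma_2)$.
\end{theorem}

\begin{proof}
Let Player I choose in each round one of $k$ equiprobable moments near
$t_{\mu\nu}$. By~\eqref{at} and Lemma~\ref{l.basic} his deficit is at most
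$(m+n)/k+o(1)$. Player~II can do the same. So the zero-sum game with payoff
$U_d$ has the value $V=V_{mn}$ for every $d$, as in~\cite{p07}. With
\eqref{KU} this gives~(1).

The hypothesis of (2) means that $d_1\le d_2$. The two equilibrium conditions
give, for every $y'$,
$$U_{d_2}(x,y')\ge U_{d_2}(x,y)-\frac\eps{\sigma_2}
\ge U_{d_1}(x,y)-\frac\eps{\sigma_2}
\ge V-\frac\eps{\sigma_1}-\frac\eps{\sigma_2}.$$

In (3) we have $U_{d_2}(x,y')\ge V-e$ and $U_{d_1}(x',y)\le V+e$ for all
$x'$, $y'$. No draw occurs in the situation $(x,y)$. Therefore
$U_{d_1}(x,y)=U_{d_2}(x,y)\in[V-e,V+e]$, and (3) follows from~\eqref{KU}.
\end{proof}

Thus, after multiplying $\eps$ by a constant, all the bounds for
$k_{mn}(\eps)$ proved below apply to $\eps$-maxmin strategies with $d=d_1$.
If $A_1A_2\ge B_1B_2$, they apply to $\eps$-equilibrium strategies with
$d=d_2$, and the upper bounds for the two players are attained in one
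situation. The hypothesis in (2) cannot be dropped: if $A_1=A_2=0$, acting
together at the moment~$1$ is an equilibrium, although its deficit for
$d_2=0$ is $V_{mn}$.

\section{Duels with fixed resources}

A {\it chain\/} of length $l$ is a sequence of vulnerable states
$(\mu_i,\nu_i)$ with
$$m\ge\mu_1>\dots>\mu_l\ge1,\qquad n\ge\nu_1\ge\dots\ge\nu_l\ge1.$$
Let $D$ be the greatest length of a chain; $D=0$ if there is none.

\begin{theorem}\label{t.fixed}
Let $P_1$, $P_2$ have finite positive derivatives on $(0,1)$. There are
$c,C>0$, depending on the duel and on $d$, such that
$$c\,\eps^{-D}\le k_{mn}(\eps)\le C\eps^{-D}\qquad(0<\eps\le1).$$
\end{theorem}

The first lemma says that a strategy of small deficit must, with substantial
probability, name a moment that is hard to guess and that is followed by a
good continuation. It will be used again in Section~\ref{s.equal}.

\begin{lemma}\label{l.round}
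Let $0<\beta\le\Lambda$, $e>0$, $\delta=2e/\beta$ and $u+2\delta\le1$. Let
$x$ start before $u$, with $|x|<\infty$ and $\ell(x)\le\gamma+e$. Suppose
that, for some numbers $g$ and $e_i\ge0$, the terms occurring in~\eqref{main}
satisfy
\begin{align*}
&L(\tau_i,w_i)\ge\gamma+\beta\delta&&\text{if }\tau_i<u-\delta;\\
&L(\tau_i,w_i)\ge\gamma-\Lambda\delta+e_i&&\text{if }|\tau_i-u|\le\delta;\\
&F(t,w'_t)\ge\gamma-\Lambda\delta,\quad
S(t,w''_t)\ge\gamma-\Lambda\delta+g&&\text{if }|t-u|\le\delta;\\
&F(t,w'_t)\ge\gamma+\beta\delta&&\text{if }u+\delta<t\le u+2\delta.
\end{align*}
Put $C_*=24(\Lambda/\beta)^2$. Then there is a set $I$ of indices such that
$\sum_{i\in I}\pi_i\ge1/C_*$ and
$$|\tau_i-u|\le\delta,\qquad\pi_ig\le C_*e,\qquad e_i\le C_*e
\qquad(i\in I).$$
\end{lemma}

\begin{proof}
Let $I_0=\{i:|\tau_i-u|\le\delta\}$ and $\pi=\sum_{I_0}\pi_i$. Taking $t$
just above $u+\delta$ in~\eqref{main}, we get
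$$e\ge\beta\delta(1-\pi)-\Lambda\delta\pi+\sum_{I_0}\pi_ie_i.$$
Since $\beta\delta=2e$, it follows that $\pi\ge\beta/(4\Lambda)$ and
$\sum_{I_0}\pi_ie_i\le e+\Lambda\delta\le3e\Lambda/\beta$. By Markov's
inequality the indices in $I_0$ with $e_i>C_*e$ have total probability at
most $\beta/(8\Lambda)$. Let $I$ be the rest of $I_0$. For $i\in I$ the
choice $t=\tau_i$ gives $e\ge\pi_ig-\Lambda\delta$, whence
$\pi_ig\le3e\Lambda/\beta$.
\end{proof}

\begin{lemma}\label{l.desc}
Put $u=t_{\mu\nu}$. Let $0<\rho<u$ and
$u+\rho<\min(t_{\mu-1,\nu},t_{\mu,\nu-1})$. Suppose that for $|t-u|\le\rho$
the numbers $|L(t,0)|$ and $|F(t,0)|$ lie between $\beta|t-u|$ and
$\Lambda|t-u|$, where $\beta>0$, and that
$$|S(t,0)-g_{\mu\nu}|\le\Lambda|t-u|,\qquad1-P_j(t)\ge\beta\quad(j=1,2).$$
Let $0<e\le\beta\rho/4$ and $\delta=2e/\beta$. Let $x$ start before $u$, with
$|x|<\infty$ and $\ell(x)\le e$. Then the following holds with a constant
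$C\ge1$ depending only on $\beta$ and $\Lambda$.

{\rm(1)} Some continuation $x'$ in the state $(\mu-1,\nu)$ starts not later
than $u+\delta$ and satisfies
$$\ell(x')\le Ce,\qquad|x|\ge\max\{1,\,g_{\mu\nu}/(Ce)\}\,|x'|.$$

{\rm(2)} If $x$ starts before $u-\delta$, then some continuation in the state
$(\mu,\nu-1)$ starts before $u$ and has deficit at most $Ce$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l.basic}(2), continuations starting not later than $u+2\delta$
have nonnegative deficits. So Lemma~\ref{l.round} applies with $\gamma=0$,
$g=g_{\mu\nu}$ and $e_i=\beta w_i$. The set $I$ is nonempty and has at least
$g_{\mu\nu}/(C_*^2e)$ elements. Choose $i\in I$ with the least $|x_i|$. Then
$w_i\le C_*e/\beta$, and (1) follows from~\eqref{split}.

For (2) take $t$ just below $u-\delta$. In~\eqref{main} the terms with $L$
are nonnegative, so $e\ge\Pr(\tau>t)(\beta w'_t-2\Lambda\delta)$. Since
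$\Pr(\tau>t)\ge1/C_*$, we get $\beta w'_t\le C_*e+2\Lambda\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.fixed}]
We have
$$L(t,0)=(p-P_1(t))(1-V_{\mu-1,\nu}),\qquad
F(t,0)=(P_2(t)-q)V_{\mu,\nu-1},$$
and the second factors are positive. Hence every nonterminal state satisfies
the hypotheses of Lemma~\ref{l.desc} with suitable $\beta,\Lambda,\rho$.
Take a path from $(m,n)$ that lowers one coordinate by one at each step,
visits all states of a longest chain, and leaves each of them by lowering
$\mu$. Let $|x|<\infty$ and $\ell(x)\le\eps$, and apply Lemma~\ref{l.desc}
along the path. All deficits obtained are $O(\eps)$, and a continuation
leaving $(\mu,\nu)$ starts before $t_{\mu\nu}+O(\eps)$. So for small $\eps$
the lemma is applicable at every step. The spectrum never grows, and at $D$
of the steps it shrinks by a factor at least $c/\eps$. This proves the lower
bound for small $\eps$, and hence for all $\eps\le1$ after decreasing $c$.

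For the upper bound, Player I draws $D$ independent uniform numbers from
$\{1,\dots,k\}$. In a state that is not vulnerable he names a fixed moment
near $t_{\mu\nu}$. In a vulnerable state his current number selects one of
$k$ moments near $t_{\mu\nu}$. He passes to the next number whenever he has
acted in a vulnerable state. By the definition of a chain, $D$ numbers are
enough.

Fix a pure strategy of Player II and consider the play in which all actions
fail. If it contains no simultaneous action in a vulnerable state, backward
induction along this play, using~\eqref{at} and the monotonicity of $F$,
shows that the payoff $U_d$ given the drawn numbers is at least
$V_{mn}-o(1)$. Now fix the first $i-1$ numbers. Until the $i$-th number is
discarded, the play follows a history that does not depend on it, namely the
one in which Player II acts alone in each further vulnerable state. This
history has at most $n$ such rounds, and in each of them at most one value of
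the number produces a coincidence. So the deficit is at most $Dn/k+o(1)$.
Take for $k$ the least power of two exceeding $2Dn/\eps$.
\end{proof}

If $P_1=P_2$, a change of time makes both functions equal to $t$. Then, with
$r=\mu+\nu$, we have $t_{\mu\nu}=1/r$ and $V_{\mu\nu}=\mu/r$. Substitution
gives $g_{11}=(1-2d)/4$ and
\begin{equation}
g_{\mu\nu}=\frac{\theta-d}{r^2},\qquad\theta=\frac{\nu-1}{r-2}\qquad(r\ge3).
\label{geq}
\end{equation}
Thus for $n\ge2$ the exponent $D$ is the number of $\mu\in\{1,\dots,m\}$ with
$d(\mu-1)<(1-d)(n-1)$. In the classical duel, where $d=1/2$, we obtain
$D=\min(m,n-1)$.

The lower bounds depend on the opponent's memory of action moments. The
formal definition in~\cite{p07} lets a pure strategy depend on the current
resources only. Against such strategies a single number from $\{1,\dots,k\}$
can serve in all states, with a probability of coincidence at most $mn/k$.

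\section{A bound valid for all duels}

The exponent $D$ may grow with the resources. Nevertheless $k_{mn}(\eps)$ is
bounded in terms of $\eps$ alone.

\begin{theorem}\label{t.all}
For all $P_1,P_2,m,n,d$ and $0<\eps\le1$ there is a strategy of deficit at
most $\eps$ determined by at most $64/\eps$ tosses of a fair coin.
\end{theorem}

\begin{proof}
Player I names moments near $t_{\mu\nu}$ and keeps a number $e$, initially
$\eps/3$. We first allow him unlimited tosses and show by backward induction
that his deficit in any round is at most the current $e$, up to $o(1)$. Put
$\kappa=\min(p,q)$. The round is of one of two kinds.
\begin{enumerate}
\item If $\kappa\le e$, he names a fixed moment and keeps $e$. Since
$pq\le e\max(p,q)$, we have $pq+(1-p)(1-q)e\le e$. So the claim follows
from~\eqref{at} and Lemma~\ref{l.basic}.
\item If $\kappa>e$, he replaces $e$ by $e'=e(1+\kappa/2)$ for the next round
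and puts $b=\lceil\log_2(2\kappa/e)\rceil$. He draws a sign, the number
$G\ge1$ of tosses up to the first head, and a string of $b$ bits. The
outcomes are assigned distinct moments, in the lexicographic order of the
pairs ($\pm G$, string). An outcome has probability $2^{-1-G-b}$, and the
outcomes on either side of it have total probability at least $2^{-1-G}$.
Hence for all $t$
$$\Pr(\tau=t)\,pq\le\frac e2\bigl(p\Pr(\tau<t)+q\Pr(\tau>t)\bigr).$$
By~\eqref{at} and Lemma~\ref{l.basic} the deficit is at most
$(1-\kappa/2)e'+o(1)\le e+o(1)$.
\end{enumerate}
In a round of the second kind $1/e-1/e'\ge\kappa/(3e)$. So along any play the
sum of $\kappa/e$ over these rounds is at most $R=9/\eps$. In particular
there are at most $R$ of them. Since
$b+1\le3+\log_2(\kappa/e)\le3\kappa/e$, the signs and strings take at most
$3R$ tosses.

Now read the numbers $G$ from a separate list of $\lceil4R\rceil$ tosses, and
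put $G=1$ if the list runs out. This requires the list to contain fewer than
$R$ heads, which by Chebyshev's inequality has probability at most $1/R$. The
resulting deficit is at most $\eps/3+\eps/9+o(1)$, and the number of tosses
is at most $7R+1\le64/\eps$.
\end{proof}

\section{Duels with equal effectiveness}\label{s.equal}

Let $P_1(t)=P_2(t)=t$. Fix $d\in[0,1)$ and a rational $a\in(0,1)$. (For
$d=1$ no state is vulnerable, and pure strategies suffice.) We consider the
duels with $n=aN$ and $m=(1-a)N$, where $N$ runs over the positive integers
for which $aN$ is an integer. Let $E_N(k)$ be the infimum of $\ell_d(x)$ over
the strategies with $|x|\le k$. In this section $c$ and $C$ denote positive
constants that depend only on $a$ and $d$ and may change from line to line.

\begin{theorem}\label{t.trade}
Put $h=1+\log_2k$.

{\rm(1)} If $a>d$ and $h\le cN$, then
$c\ln(N/h)\le NE_N(k)\le C\ln(N/h)$.

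{\rm(2)} If $a=d$ and $h\le cN$, then $c/\sqrt h\le NE_N(k)\le C/\sqrt h$.

{\rm(3)} If $a<d$ and $h\le cN^2$, then
$\exp(-C\sqrt h)\le NE_N(k)\le C\exp(-c\sqrt h)$.
\end{theorem}

Both the upper and the lower bounds use a perturbation of the moments
$t_{\mu\nu}$. Let $0<M\le2$ and let $J$ be a positive integer. Call a
sequence of differentiable functions $f_j$ on $[0,1]$, $j\ge2$, {\it
$(M,J)$-admissible\/} if $f_j$ is constant for $j\le J$ and, for all $j$,
$$0\le f_j\le M/j,\qquad|f_j'|\le M/j,\qquad
|f'_j(z)-f'_j(z')|\le Mj^{-1/2}|z-z'|.$$
In a state $(\mu,\nu)$ write $r=\mu+\nu$ and $z=\nu/r$. Define
$$\varphi_{\mu\nu}=\sum_{j=2}^r\Ex f_j(Z_j),$$
where $Z_j$ is the mean of $j$ items drawn without replacement from $\mu$
zeros and $\nu$ ones. In a nonterminal state put
\begin{gather*}
\varphi_1=\varphi_{\mu-1,\nu},\qquad\varphi_2=\varphi_{\mu,\nu-1},\qquad
\varphi_3=\varphi_{\mu-1,\nu-1},\qquad
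\bar\varphi=(1-z)\varphi_1+z\varphi_2,\\
\Delta=\Delta_{\mu\nu}=\varphi_1-\varphi_2,\qquad
u=u_{\mu\nu}=\frac{1+\Delta}{r+\Delta}.
\end{gather*}
In terminal states put $u_{\mu\nu}=1$. Discarding one random item before
sampling shows that
\begin{equation}
\varphi_{\mu\nu}=\bar\varphi+f_r(z).
\label{urn}
\end{equation}

\begin{lemma}\label{l.shift}
There is an absolute constant $J_0$ such that the following holds for every
$(M,J)$-admissible sequence with $J\ge J_0$ and every nonterminal state. All
constants in $O(\cdot)$ are absolute.

{\rm(1)} $0\le\varphi_{\mu\nu}\le M\ln r$ and $|\Delta|\le M\ln r/(r-1)$. If
$r\le J+1$, then $\Delta=0$. If all $f_j$ are nondecreasing, then
$\Delta\ge0$.

{\rm(2)} $u>0$ and $u+1/(2r^2)\le\min(u_{\mu-1,\nu},u_{\mu,\nu-1})$.

{\rm(3)} For every $\alpha$,
$$L\Bigl(u,\frac{\varphi_1-\alpha}{r-1}\Bigr)
=F\Bigl(u,\frac{\varphi_2-\alpha}{r-1}\Bigr)=\gamma,\qquad
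\text{where }\gamma=\frac{\bar\varphi-\alpha}{r+\Delta}.$$

{\rm(4)} If $r>J$ and $0\le\alpha\le2M$, then
\begin{align}
r\gamma&=\bar\varphi-\alpha+O(M^2r^{-2}\ln^2r),\label{gam}\\
rS\Bigl(u,\frac{\varphi_3-\alpha}{r-2}\Bigr)
&=\bar\varphi-\alpha+\frac{z-d}r-\tilde f+O(Mr^{-3/2}+r^{-2}),\label{tie}
\end{align}
where $0\le\tilde f\le\max f_{r-1}$.
\end{lemma}

\begin{proof}
The collections defining $\varphi_1$ and $\varphi_2$ differ in one item,
which is a one in the first and a zero in the second. It enters a sample of
size $j$ with probability $j/(r-1)$ and then changes the mean by $1/j$.
Together with $\sum_{j=2}^r1/j\le\ln r$ this gives~(1).

For $r\le J$ assertion (2) is immediate, so let $r>J$. Put
$\Delta_1=\Delta_{\mu-1,\nu}$ if $\mu\ge2$, and $\Delta_2=\Delta_{\mu,\nu-1}$
if $\nu\ge2$. When both are defined,
$\Delta_1-\Delta_2=\varphi_{\mu-2,\nu}-2\varphi_3+\varphi_{\mu,\nu-2}$ is a
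second difference with respect to two items. A sample contributes to it only
if it contains both, which has probability at most $j^2/(r-2)^2$. The
contribution is then at most $Mj^{-5/2}$ in absolute value. Hence
$\Delta_1-\Delta_2=O(Mr^{-3/2})$. Discarding a random item once more, we get
\begin{equation}
\begin{aligned}
\varphi_1&=\varphi_3+\frac{\mu-1}{r-1}\Delta_1
+f_{r-1}\Bigl(\frac\nu{r-1}\Bigr),\\
\varphi_2&=\varphi_3-\frac{\nu-1}{r-1}\Delta_2
+f_{r-1}\Bigl(\frac{\nu-1}{r-1}\Bigr),
\end{aligned}
\label{two}
\end{equation}
where a term with zero coefficient is omitted. The two values of $f_{r-1}$
differ by $O(Mr^{-2})$. Subtracting and using (1), we find that
\begin{equation}
\Delta_i=\Delta+O(Mr^{-3/2})
\label{dd}
\end{equation}
whenever $\Delta_i$ is defined. So in a nonterminal state $(\mu-1,\nu)$ or
$(\mu,\nu-1)$ the moment exceeds $u$ by
$$\frac{1+\Delta}{(r-1+\Delta)(r+\Delta)}+O(r^{-5/2})=r^{-2}+O(r^{-5/2}).$$
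This proves (2) for large $J_0$; for a terminal successor it is obvious.

From the definitions,
\begin{equation}
\begin{aligned}
rL\Bigl(t,\frac W{r-1}\Bigr)&=\frac{r(1-t)(\nu+W)}{r-1}-\nu,\\
rF\Bigl(t,\frac W{r-1}\Bigr)&=\mu-\frac{r(1-t)(\mu-W)}{r-1},\\
rS\Bigl(t,\frac W{r-2}\Bigr)&=(1-2\theta)(rt-1)+(\theta-d)rt^2
+\frac{r(1-t)^2W}{r-2},
\end{aligned}
\label{expl}
\end{equation}
with $\theta$ as in~\eqref{geq}. Substituting $1-u=(r-1)/(r+\Delta)$ gives
(3), and then (1) gives~\eqref{gam}. Further, $\theta=z+O(1/r)$,
$$ru-1=\Delta+O(|\Delta|/r),\qquad
\frac{r(1-u)^2}{r-2}=1+O(r^{-2}+|\Delta|/r).$$
So the left side of~\eqref{tie} equals
$$(1-2z)\Delta+\frac{z-d}r+\varphi_3-\alpha+O(Mr^{-3/2}+r^{-2}).$$
Finally, by~\eqref{two} and~\eqref{dd},
$$\bar\varphi-(1-2z)\Delta=z\varphi_1+(1-z)\varphi_2
=\varphi_3+\frac{(\mu-\nu)\Delta}{r(r-1)}+\tilde f+O(Mr^{-3/2}),$$
where $\tilde f$ is a weighted mean of two values of $f_{r-1}$. The fraction
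is $O(Mr^{-3/2})$ by (1), and~\eqref{tie} follows.
\end{proof}

In cases (1) and (2) of the theorem we put $\omega_j=j^{-1}$ and
$\omega_j=j^{-3/2}$ respectively.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t.trade}]
Let $C_0r^{-3/2}$ bound the error in~\eqref{tie} for $M=2$, and fix
$J\ge\max\{J_0,(C_0+1)^2\}$. Let $\chi(v)$ equal $0$ for $v\le-1$,
$(v+1)^2/4$ for $|v|\le1$, and $v$ for $v\ge1$. Put
$$\psi_j(z)=2/j\quad(j\le J),\qquad
\psi_j(z)=j^{-3/2}\chi\bigl(\sqrt j\,(z-d)+C_0\bigr)\quad(j>J).$$
For $j>J$ we have
\begin{equation}
\frac{z-d}j+C_0j^{-3/2}\le\psi_j(z)\le
\frac1j\max\Bigl\{0,\ z-d+\frac{C_0+1}{\sqrt j}\Bigr\}\le\frac2j.
\label{psi}
\end{equation}
Given positive integers $k_2,k_3,\dots$, the functions $f_j=\psi_j/k_j$ are
nondecreasing and $(2,J)$-admissible. Player I draws, for each $r\le N$, one
uniform number from $\{1,\dots,k_r\}$. In a state with $\mu+\nu=r$ this
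number selects one of $k_r$ moments near $u_{\mu\nu}$. No number is used
twice in a play, and the spectrum has at most $\prod k_r$ elements.

We show by induction that the deficit in a state is at most
$\varphi_{\mu\nu}/r+o(1)$. Apply Lemma~\ref{l.basic}(3). By
Lemma~\ref{l.shift}(3) with $\alpha=0$, and since $\Delta\ge0$, we have
$rL,\,rF\le\bar\varphi$. Also $rS\le\bar\varphi+\psi_r(z)$. For $r>J$ this
follows from~\eqref{tie} and~\eqref{psi}. For $r\le J$ we have $u=1/r$ and
$\varphi_3\le\bar\varphi$, and we may take $w''\le1$ with
$(r-2)w''\le\varphi_3$. Then \eqref{at} and Lemma~\ref{l.basic}(1) give
$$rS\le1/r+(r-2+1/r)w''\le\bar\varphi+2/r.$$
A coincidence has probability at most $1/k_r$, so~\eqref{urn} completes the
induction.

In the initial state, \eqref{psi} and~\eqref{hoef} give
$\Ex\psi_j(Z_j)\le C\omega_j$ in cases (1) and (2), and
$\Ex\psi_j(Z_j)\le C\exp(-cj)$ in case (3).

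In cases (1) and (2) put $H=\max\{1,\lfloor(\log_2k)/4\rfloor\}$, so that
$h/9\le H\le h$. Let $k_j$ be the least of the numbers $1,2,4,\dots$ that is
at least $\omega_j/\omega_H$. If $H=1$, all $k_j$ equal $1$. Otherwise
$$\sum_j\log_2k_j\le H+\tfrac32\log_2(H^H/H!)\le4H\le\log_2k.$$
Therefore, for all $N$ and $k$,
\begin{equation}
NE_N(k)\le C\sum_{j=2}^N\min(\omega_j,\omega_H).
\label{up12}
\end{equation}
For $H\le N$ the sum is at most $1+\ln(N/H)$ in case (1), and at most
$3/\sqrt H$ in case (2).

In case (3) put $H=\lfloor\sqrt{\log_2k}\rfloor$. Take $k_j=2^H$ for $j\le H$
and $k_j=1$ for $j>H$. Then, for all $N$ and $k$,
\begin{equation}
NE_N(k)\le C\bigl(2^{-H}+\exp(-cH)\bigr)\le C\exp(-c\sqrt h).
\label{up3}
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t.trade}]
In each case we shall choose an $(M,J)$-admissible sequence and a number
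$\lambda\ge0$ such that
$$M\le1,\qquad f_j=0\ \ (j\le J),\qquad f_j(0)=f_j(1)=0,\qquad
\lambda\log_2k\le M.$$
Let $C_1$ be the constant in~\eqref{gam}, and put
$b_r=C_1M^2\sum_{J<j\le r}j^{-2}\ln^2j$. We take $J$ so large that
$b_r\le CM^2J^{-1}\ln^2J\le M^2$. We shall prove by induction on $r$ that
\begin{equation}
r\,\ell(x)\ge\varphi_{\mu\nu}-\lambda\log_2|x|-b_r
\label{claim}
\end{equation}
for every strategy $x$ with $|x|\le k$ that starts from $(\mu,\nu)$ before
$u_{\mu\nu}$.

In terminal states $\varphi_{\mu\nu}=0$, and for $r\le J$ the inequality
follows from Lemma~\ref{l.basic}(2). In any other state put
$\alpha=\lambda\log_2|x|+b_{r-1}\le2M$, and let $\gamma$ be as in
Lemma~\ref{l.shift}. By Lemma~\ref{l.shift}(2) and the inductive assumption,
for rounds ending before $u+1/(2r^2)$ we have
\begin{equation}
w_i\ge\frac{\varphi_1-\alpha+\lambda\log_2(|x|/|x_i|)}{r-1},\qquad
w'_t\ge\frac{\varphi_2-\alpha}{r-1},\qquad
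w''_t\ge\frac{\varphi_3-\alpha}{r-2}.
\label{ind}
\end{equation}
By~\eqref{urn} and~\eqref{gam}, it suffices to prove that
\begin{equation}
\ell(x)\ge\gamma+f_r(z)/r.
\label{step}
\end{equation}
Letting $t\downarrow u$ in~\eqref{main} and using Lemma~\ref{l.shift}(3), we
get $\ell(x)\ge\gamma$. So only the states with $f_r(z)>0$ remain. Below,
$\chi$ denotes a smooth nonnegative function of compact support with
$\chi,|\chi'|,|\chi''|\le1$.

\medskip
{\it Cases\/} (1) {\it and\/} (2). In case (1) let $\chi$ be supported in
$(d,1)$, with $\chi(a)>0$, and put $f_j(z)=M\omega_j\chi(z)$ for $j>J$.

In case (2) consider $Y=\sqrt j\,(Z_j-a)$ in the initial state, for
$j\le N/2$. By~\eqref{hoef}, $\Ex Y=0$, $c\le\Ex Y^2\le1$ and $\Ex Y^4\le C$.
H\"older's inequality gives
$$\Ex\max(Y,0)=\tfrac12\Ex|Y|\ge\tfrac12(\Ex Y^2)^{3/2}(\Ex Y^4)^{-1/2}
\ge3\eta,$$
where $\eta>0$ depends only on $a$. The events $Y<\eta$ and $Y>1/\eta$
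contribute at most $\eta$ each to the left side. Hence
$\Pr(\eta\le Y\le1/\eta)\ge\eta^2$. Let $\chi$ be supported in $(0,\infty)$
and positive on $[\eta,1/\eta]$, and put
$f_j(z)=M\omega_j\chi(\sqrt j\,(z-d))$ for $j>J$.

In both cases, for large $J$, the sequence is admissible and vanishes at $0$
and $1$, and in the initial state
\begin{equation}
\Ex f_j(Z_j)\ge cM\omega_j\qquad(J<j\le N/2).
\label{mass}
\end{equation}
(In case (1) use~\eqref{hoef}.) Moreover, there are $\kappa,\beta\in(0,1)$,
depending only on $a$ and $d$, such that $f_r(z)>0$ implies
$$(z-d)/r\ge2\kappa\omega_r,\qquad\mu,\nu\ge2\beta r.$$

Suppose that~\eqref{step} fails in such a state. We apply
Lemma~\ref{l.round} with
$$\Lambda=1,\qquad e=\frac{M\omega_r}r,\qquad g=\frac{\kappa\omega_r}r,\qquad
e_i=\frac\lambda{2r}\log_2\frac{|x|}{|x_i|}.$$
Let us check its hypotheses for small $M$ and large $J$. We have
$\ell(x)\le\gamma+e$. If $M<\beta/8$, then $2\delta<1/(2r^2)$,
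so~\eqref{ind} is available. By~\eqref{expl}, the functions
$L(t,(\varphi_1-\alpha)/(r-1))$ and $F(t,(\varphi_2-\alpha)/(r-1))$ are
linear in $t$, with slopes at most $-\beta$ and at least $\beta$
respectively. They equal $\gamma$ at $u$. This gives the first and the last
hypothesis. When $w$ is the deficit of a strategy, the derivatives of $L$,
$F$, $S$ in $t$ lie in $[-1,1]$. So for the other hypotheses it is enough to
note that, by~\eqref{ind},
$$L(u,w_i)\ge\gamma+\frac{\lambda\log_2(|x|/|x_i|)}{r+\Delta}\ge\gamma+e_i,
\qquad F(u,w'_t)\ge\gamma,$$
and that, by~\eqref{gam} and~\eqref{tie},
$$r\bigl(S(u,w''_t)-\gamma\bigr)\ge2\kappa\omega_r-M\omega_{r-1}
-O(Mr^{-3/2}+r^{-2})\ge\kappa\omega_r.$$

Put $\lambda=\omega_J$ and require also that $M<\kappa/C_*^2$. Each $i\in I$
has $\pi_i\le C_*M/\kappa<1/C_*$, so $I$ has at least two elements.
By~\eqref{split}, one of them has $|x_i|\le|x|/2$. For this index the
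inequality $e_i\le C_*e$ gives $\omega_J/2\le C_*M\omega_r$. This is
impossible, since $\omega_r<\omega_J$ and $C_*M<1/2$. So~\eqref{claim} holds.

The number $M$ is now fixed in terms of $a$ and $d$. Take
$J=\lceil C_2h\rceil$ with a large constant $C_2$. Then
$\lambda\log_2k\le1/C_2\le M$. By~\eqref{claim} and~\eqref{mass},
$$NE_N(k)\ge cM\sum_{J<j\le N/2}\omega_j-\frac{J\omega_J}{C_2}
-\frac{C\ln^2J}J.$$
For $N\ge4J$ the sum is at least $c\ln(N/J)$ in case (1) and at least
$c/\sqrt J$ in case (2). If $C_2$ is large, the two subtracted terms together
are at most half of the first term. This proves both lower bounds when $h/N$
is sufficiently small.

\medskip
{\it Case\/} (3). Fix $d<z_1<z_2<1$, and take $J=\lceil C_2\sqrt h\rceil$
with a large constant $C_2$. Consider a state with $r=J+1$ and
$z\in[z_1,z_2]$, and put $R=\lfloor(1-z_2)J/2\rfloor$. In the states
$(\mu-i,\nu)$, $0\le i<R$, both resources are at least $cJ$, and
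$g_{\mu-i,\nu}\ge c/J^2$ by~\eqref{geq}. By~\eqref{expl}, Lemma~\ref{l.desc}
applies in these states with $\Lambda=1$, $\beta=c$ and $\rho=(J+1)^{-2}$.
Its constant, which we call $C_3$, does not depend on $J$. Suppose that $x$
starts before $1/(J+1)$, $|x|\le k$ and $\ell(x)\le2^{-J}C_3^{-R}$. Applying
Lemma~\ref{l.desc}(1) $R$ times, we get
$$|x|\ge(c\,2^J/J^2)^R\ge2^{JR/2}>k$$
for large $C_2$, a contradiction. So all such strategies with $|x|\le k$ have
deficit greater than $2^{-J}C_3^{-R}$.

Let $\chi$ be positive exactly on $(z_1,z_2)$. Put $\lambda=0$,
$f_{J+1}=M\chi/(J+1)$, and $f_j=0$ for all other $j$. For $r=J+1$ we have
$u_{\mu\nu}=1/(J+1)$ and $\varphi_{\mu\nu}\le M$. If $M\le2^{-J}C_3^{-R}$,
the preceding paragraph proves~\eqref{claim} directly in the states with
$f_r(z)>0$. So~\eqref{claim} holds in all states.

If $\min(m,n)\ge2J$, every sequence of $J+1$ zeros and ones is drawn in the
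initial state with probability at least $(\min(a,1-a)/2)^{J+1}$. Hence
$\varphi_{mn}\ge M\exp(-C_4J)$, where $C_4$ depends only on $a$ and $d$. With
$M=\min\{2^{-J}C_3^{-R},\frac12\exp(-C_4J)\}$ we obtain
$$NE_N(k)\ge M\exp(-C_4J)-M^2\ge M^2\ge\exp(-C\sqrt h).$$
The condition $\min(m,n)\ge2J$ holds when $h\le cN^2$.
\end{proof}

\begin{theorem}\label{t.three}
Let $P_1=P_2$ and $0\le d<1$, and let $a\in(0,1)$ be rational. As $\eps\to0$,
the supremum of $\log_2k_{mn}(\eps)$ over all resources with $n/(m+n)=a$ lies
between two positive constant multiples of
$$\eps^{-1}\ \text{ if }a>d,\qquad\eps^{-2/3}\ \text{ if }a=d,\qquad
\ln^2(1/\eps)\ \text{ if }a<d.$$
\end{theorem}

\begin{proof}
By~\eqref{up12} and~\eqref{up3}, for all $N$ the quantity $E_N(k)$ is at most
$Ch^{-1}$, $Ch^{-3/2}$ and $C\exp(-c\sqrt h)$ in the three cases. This gives
the upper bounds.

Conversely, given a positive integer $h$ and $k=2^{h-1}$, choose $N$ in the
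range of Theorem~\ref{t.trade}, with $2h\le N\le Ch$ in the first two cases
and $N\le C\sqrt h$ in the third. Then $E_N(k)$ is at least $ch^{-1}$,
$ch^{-3/2}$ and $\exp(-C\sqrt h)$ respectively. This exceeds $\eps$ when $h$
is the integer part of a sufficiently small constant multiple of the stated
expression.
\end{proof}

The first case shows that Theorem~\ref{t.all} is best possible up to the
value of its constant. In the classical duel all three cases occur: they
describe the player with the smaller resource, players with equal resources,
and the player with the larger resource. In a nonzero-sum duel the numbers
$d_1$ and $d_2$ may lie on different sides of $a$.

\begin{corollary}\label{c.sep}
Let $P_1=P_2$, $m=n$ and $A_j>B_j>0$ for $j=1,2$. There are $c,C>0$,
depending only on $A_j$ and $B_j$, such that for all small $\eps$:

{\rm(1)} for every $n$ there is an $\eps$-equilibrium situation in which each
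player tosses a coin at most $C\ln^2(1/\eps)$ times;

{\rm(2)} for some $n\le C/\eps$, every $\eps$-maxmin strategy of Player I
mixes at least $2^{c/\eps}$ pure strategies.
\end{corollary}

\begin{proof}
Here $a=1/2$, and both $d_2$ and $1-d_1$ lie in $(1/2,1)$. Apply the
construction leading to~\eqref{up3} to each player, with disjoint sets of
moments, and use Theorem~\ref{t.red}(3). This gives (1). Since $d_1<1/2$,
assertion (2) follows from Theorem~\ref{t.red}(1) and
Theorem~\ref{t.trade}(1), with $h$ and $N$ chosen as in the preceding proof.
\end{proof}

\end{document}
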